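# Metric Multidimensional Scaling Can Destroy the Persistent Homology of Almost Flat Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** May, Krishnamoorthy and Gambill bounded the bottleneck distance $d_B$ and the normalized bottleneck distance $d_N$ between a point cloud and its principal component projection to $\mathbb R^m$, in terms of the discarded covariance eigenvalues. They presented this projection as metric multidimensional scaling (mMDS), which they define by minimizing stress. We show that their bounds do not extend to global minimizers of the unweighted stress, even for Euclidean input.

Let $\Lambda$ be the sum of the discarded eigenvalues of the unnormalized covariance matrix. We prove that two finite configurations in $\mathbb R^m$ are the limits of the input and output of mMDS, as $\Lambda\to0$ with the number of points unrestricted, exactly when they have the same distances to one base point. Already for reduction from $\mathbb R^3$ to $\mathbb R^2$, a circle can be opened into an arc and an arc closed into a circle. For $m\ge2$ we construct $n$-point clouds on which the eigenvalue bounds fail by a factor of order at least $n^{1/4}$. For every $m$ we show that $d_B/\sqrt\Lambda$ can be of order $(\log n)^{1/6}$, and for $m=1$ we prove that this order is the worst possible.

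## 1 Introduction

Dimension reduction often precedes the computation of a persistence diagram, so one would like a certificate that the reduction has not changed the diagram. May, Krishnamoorthy and Gambill [12, §3.2] give such a certificate for the principal component projection $P$ to $\mathbb R^m$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the covariance eigenvalues of $X$, they obtain

$$d_B(X,PX)\le\sqrt2\,\Big(\sum_{i>m}\lambda_i^2\Big)^{1/4},\tag{1}$$

along with a bound on $d_N$ that is at most twice this quantity divided by $\operatorname{diam}(PX)$.

They introduce $P$ as the solution of the mMDS problem, which is to minimize the *stress* [11]

$$\sigma(Y)=\sum_{i<j}\big(|x_i-x_j|-|y_i-y_j|\big)^2,\qquad y_1,\dots,y_n\in\mathbb R^m.$$

In general $P$ does not minimize $\sigma$. Inequality (1) is correct for $P$, and it is natural to expect a similar bound for a true minimizer, since that fits the distances at least as well in the least squares sense.

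This leads to three questions. Does (1) hold for stress minimizers? If not, what do small discarded eigenvalues guarantee? And how fast can the error grow with the number of points?

### 1.1 Our Contributions

We call a global minimizer of $\sigma$ an *mMDS embedding*, and write $\Lambda=\sum_{i>m}\lambda_i$. All our inputs are Euclidean, and each lower bound holds for every mMDS embedding of the input constructed.

An averaging argument shows that the distances to some one point are preserved up to $2\sqrt\Lambda$. Our main result says that nothing else survives in the limit.

**Corollary 2.8** (informal). *Two labelled finite configurations in $\mathbb R^m$ can be approximated by an input with arbitrarily small $\Lambda$ and by its mMDS embeddings if and only if they have the same distances to one of their points.*

The inputs lie in $\mathbb R^{2m}$, and may have very many points near the base point. A version in codimension one gives the following.

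**Corollary 2.9.** *For $m=2$ and every $\epsilon>0$ there is a finite $X\subset\mathbb R^3$ with $\lambda_3<\epsilon$, within Hausdorff distance $\epsilon$ of a unit circle, whose mMDS embeddings all lie within Hausdorff distance $\epsilon$ of a semicircle.*

Thus no bound on $d_B$ or $d_N$ for mMDS can be independent of $n$ and tend to zero with the discarded eigenvalues. We then give rates, using homology in degree $0$.

**Theorem 3.1.** *For $m\ge2$ and large $n$ there are $n$-point sets of diameter $1$ with $\lambda_{m+1}=O(1/n)$ whose mMDS embeddings have $d_B$ and $d_N$ bounded below by a positive constant depending on $m$.*

On these sets both bounds of [12] are $O(n^{-1/4})$.

**Theorem 3.2.** *For $m\ge1$ and large $n$ there are $n$-point sets in $\mathbb R^{m+1}$ of diameter $1$ with $\Lambda=O((\log n)^{-1/3})$ whose mMDS embeddings have $d_B,d_N\ge\frac12-o(1)$.*

The value $\frac12$ is the largest that $d_N$ can take. On the line, this rate is optimal.

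**Theorem 3.3.** *For $m=1$, every mMDS embedding of $n\ge2$ Euclidean points changes each distance by at most $C(\log n)^{1/6}\sqrt\Lambda$, where $C$ is an absolute constant.*

### 1.2 Related Work

Bottleneck bounds for principal components also appear in the work of Kim et al. [10], and Arias-Castro et al. [2] proved perturbation bounds for classical scaling. These results concern the spectral method.

For stress minimization, the closest result we know is due to Arias-Castro and Vishwanath [3]. They prove a perturbation bound for minimizers of the squared-distance stress, with constants that depend on the unperturbed configuration. Trosset and Priebe [13] prove continuity of the minimizers of $\sigma$ for fixed $n$ and $L^p$ consistency for growing $n$, and remark that uniform convergence should not be expected without constraints. Our examples show that uniform control fails even when the *sum* of the squared distances from the input to an $m$-plane tends to zero.

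Hughes and Lowe [9] and Damrich and Kobak [7] study the ring-shaped outputs that least squares scaling produces under high-dimensional noise. Theorem 3.1 also uses such noise, but our other constructions do not. In the opposite direction, Bakshi et al. [4] give an example where a weighted stress retains clusters that principal components lose.

The device of a heavy anchor that reduces an embedding problem to a choice of signs comes from the hardness proofs of Cayton and Dasgupta [5] and Demaine et al. [8]. Those proofs prescribe non-Euclidean distances. Our task is to control the signs with an input that is Euclidean and almost flat.

### 1.3 Notation and Definitions

Let $X=(x_1,\dots,x_n)$ be a list of points in a Euclidean space. As in [12], the $\lambda_i$ are the eigenvalues of $\sum_j(x_j-\bar x)(x_j-\bar x)^T$, with no division by $n$. Hence $\Lambda$ is the least sum of squared distances from the $x_j$ to an affine $m$-plane.

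The *error* of a pair is $|x_i-x_j|-|y_i-y_j|$, and $\operatorname{dis}(X,Y)$ is the largest absolute error. Diagrams are Vietoris–Rips diagrams indexed by diameter, and
$$d_N(X,Y)=d_B\big(X/\operatorname{diam}X,\;Y/\operatorname{diam}Y\big).$$
The stability theorem [6] says that a correspondence of distortion $\epsilon$ between compact metric spaces gives $d_B\le\epsilon$ in every degree. After normalization it gives $d_N\le2\epsilon/\operatorname{diam}X$. We write $\hat x=x/|x|$ and identify $\mathbb R^m$ with the first $m$ coordinates of the ambient space.

## 2 Methods and Results

### 2.1 Baseline Bounds

Let $h_j$ be the component of $x_j-\bar x$ discarded by $P$. For the projection, (1) has an elementary improvement.

**Proposition 2.1.** $\operatorname{dis}(X,PX)\le\sqrt{2\lambda_{m+1}}$.

*Proof.* The matrix $H$ with columns $h_j$ has operator norm $\sqrt{\lambda_{m+1}}$. The error of a pair is at most $|h_i-h_j|=|H(e_i-e_j)|$. ∎

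**Proposition 2.2.** *An mMDS embedding satisfies $\sigma(Y)\le n\Lambda$. Moreover, the average over $o\in\{1,\dots,n\}$ of*
$$\Gamma_o=\sum_j\big(|x_j-x_o|-|y_j-y_o|\big)^2+\sum_j|h_j-h_o|^2$$
*is at most $4\Lambda$.*

*Proof.* We have $\sigma(Y)\le\sigma(PX)\le\sum_{i<j}|h_i-h_j|^2=n\Lambda$. Summing $\Gamma_o$ over $o$ counts each pair twice. ∎

### 2.2 Anchored Stress

Our constructions use repeated points. The second part of the next lemma (see also [13]) lets us make them distinct at the end by an arbitrarily small perturbation.

**Lemma 2.3.**
1. *Equal points have equal images in an mMDS embedding.*
2. *For fixed $n$, the mMDS embeddings of lists converging to $X$ approach, up to isometry, the set of mMDS embeddings of $X$.*

*Proof.* Suppose $x_i=x_j$ and $y_i\ne y_j$. Move the image with the larger stress against the remaining points onto the other image. This strictly lowers $\sigma$. For the second part, minimizers with $y_1=0$ are bounded, and $\sigma$ is jointly continuous in $X$ and $Y$. ∎

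Fix $1\le q\le m$. Write a point of $\mathbb R^{m+q}$ as $x=(x',x'')\in\mathbb R^{m-q}\times\mathbb R^{2q}$, and call its last $q$ coordinates *hidden*. An *admissible image* of $x$ is a point $(x',|x''|v)\in\mathbb R^m$, where $v$ is a unit vector in $\mathbb R^q$. These are the images that preserve all distances to $\mathbb R^{m-q}$.

For points $x_i$ with positive weights $w_i$, the *anchored problem* is to minimize
$$\sum_{i<j}w_iw_j\big(|x_i-x_j|-|y_i-y_j|\big)^2$$
over admissible images. The *anchors* are $0,\alpha e_1,\dots,\alpha e_{m-q}$, for a fixed $0<\alpha\le1$.

**Lemma 2.4.** *Let the $x_i$ have norms at most $R$, where $R\ge1$, and integer weights with sum $n_0$. Let $\sigma^*$ be the minimum of the anchored problem. Form a list from $w_i$ copies of each $x_i$ and at least $W$ copies of each anchor.*

*There is $C=C(m,\alpha)$ such that the following holds for $W\ge C\sigma^*$, with $\omega=CR(\sigma^*/W)^{1/4}$. Every mMDS embedding is, after an isometry, pointwise within $\omega$ of an admissible configuration whose anchored stress is at most $(\sqrt{\sigma^*}+2n_0\omega)^2$.*

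*Proof.* An anchored minimizer, with the anchors left in place, has total stress $\sigma^*$. So in an mMDS embedding each pair involving an anchor has absolute error at most $\beta=\sqrt{\sigma^*/W}$.

The anchors are affinely independent, so after an isometry their images are within $O(\beta)$ of them. Hence $|y_i-a|=|x_i-a|+O(\beta)$ for every anchor $a$. Squaring and subtracting these relations gives
$$y_i'=x_i'+O(R\beta),\qquad |y_i''|^2=|x_i''|^2+O(R^2\beta),$$
where $y_i''$ denotes the last $q$ coordinates of $y_i$. So $y_i$ is within $O(R\sqrt\beta)$ of an admissible image. Moving every point by at most $\omega$ changes the square root of the weighted stress by at most $2n_0\omega$. ∎

Let $\eta_j$ be an admissible image of $\xi_j$. We call the list of pairs $(\xi_j,\eta_j)$ *forced* if for every $\delta>0$ there are rational weights $w_j$ with the following property. Every anchored minimizer for the points $\xi_j/\sqrt{w_j}$ satisfies $|\sqrt{w_j}\,y_j-\eta_j|<\delta$ for all $j$, after an orthogonal map of $\mathbb R^q$.

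The next lemma describes how a forced list acts on light, distant points.

**Lemma 2.5.** *Let $(\xi_j,\eta_j)$ be forced and let $z_1,\dots,z_k\ne0$. Let $\mathcal Z$ be the set of lists $\zeta$ of admissible images of the $z_i$ that minimize*
$$F_\eta(\zeta)=\sum_{i,j}\big(\langle\hat z_i,\xi_j\rangle-\langle\hat\zeta_i,\eta_j\rangle\big)^2+\sum_{i<i'}\big(|z_i-z_{i'}|-|\zeta_i-\zeta_{i'}|\big)^2.$$
*For every $\delta>0$ there are rational weights $w_j$ such that the following holds for all small $w>0$. Take the points $\xi_j/\sqrt{w_j}$ with weights $w_j$ and the points $z_i/\sqrt w$ with weight $w$. Write their images in an anchored minimizer as $\eta_j'/\sqrt{w_j}$ and $\zeta_i/\sqrt w$. Then $(\eta',\zeta)$ is within $\delta$ of $\{\eta\}\times\mathcal Z$, after an orthogonal map of $\mathbb R^q$.*

*Proof.* By compactness, the minimizers of $F_{\eta'}$ are close to $\mathcal Z$ when $\eta'$ is close to $\eta$. Choose the $w_j$ to force this closeness, and let $w\to0$.

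For bounded $x$ we have $|z/\sqrt w-x|=|z|/\sqrt w-\langle\hat z,x\rangle+o(1)$. Since $|\zeta_i|=|z_i|$, the anchored stress equals
$$\sigma_{\rm old}(\eta')+w\big(F_{\eta'}(\zeta)+o(1)\big)$$
uniformly, where $\sigma_{\rm old}$ is the stress among the old points. Hence at every limit point of minimizers, $\eta'$ minimizes $\sigma_{\rm old}$ and $\zeta$ minimizes $F_{\eta'}$. ∎

### 2.3 Universality Result

We now build a forced list whose images are strongly correlated with the hidden coordinates and uncorrelated with the others. The *core of length $N$* consists of the pairs
$$\xi=(0,\sqrt{k-1}\,e_a,\;s\,e_a),\qquad \eta=(0,\;s\sqrt k\,e_a),$$
where $e_a$ is a basis vector of $\mathbb R^q$. They are listed lexicographically by $k=1,\dots,N$, then $s=+1,-1$, then $a=1,\dots,q$. Put
$$\gamma_k=2\sum_{i\le k}\sqrt i\ \ge\ \tfrac43k^{3/2}.$$

Suppose the $t$-th pair has label $(k,s,a)$. Adding the two signs for each earlier value of $k$ gives
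$$\sum_{j<t}\langle\hat\xi_t,\xi_j\rangle\,\eta_j=G_t\,\hat\eta_t,\qquad G_t=\begin{cases}\gamma_k/\sqrt k-2,&s=+1,\\ \gamma_k/\sqrt k-k,&s=-1.\end{cases}\tag{2}$$
Thus $G_t=0$ for $t\le q$, and $G_t\ge k/3$ for $t>q$. Over the whole core, $\sum_j\eta_j\eta_j^T$ is a multiple of the identity on $\mathbb R^q$, and
$$\sum_j\langle z,\xi_j\rangle\,\eta_j=\gamma_N\,h\quad\text{whenever $z$ has hidden part $h$.}\tag{3}$$

**Lemma 2.6.** *The core is forced.*

*Proof.* Add the pairs one at a time using Lemma 2.5. By (2), the direction $v$ of the new image must minimize $v^T\Sigma v-2G_t\langle v,\hat\eta_t\rangle$, where $\Sigma=\sum_{j<t}\eta_j\eta_j^T$ acts on $\mathbb R^q$. This matrix is diagonal, and our ordering makes its $a$-th entry a smallest one.

For $t>q$ the unique minimizer is therefore $\hat\eta_t$. For $t\le q$ the minimizers are the unit vectors orthogonal to the earlier $\eta_j$. An orthogonal map fixing those $\eta_j$ takes any of them to $\hat\eta_t$. ∎

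The hidden coordinates of the core have squared sum $2qN$, while $\gamma_N$ grows like $N^{3/2}$. The next proof rests on this difference.

**Theorem 2.7** (Universality). *Let $1\le q\le m$. Let $a_0,\dots,a_k$ and $b_0,\dots,b_k$ be points of $\mathbb R^m$ with $a_0=b_0=0$. Suppose that $a_i$ and $b_i$ have the same norm and the same first $m-q$ coordinates, for each $i$.*

*For every $\epsilon>0$ there are a finite set $X\subset\mathbb R^{m+q}$ with $\Lambda<\epsilon$ and a surjection $\pi:X\to\{0,\dots,k\}$ with the following property. Every mMDS embedding $y:X\to\mathbb R^m$ satisfies, after an isometry,*
$$|x-a_{\pi(x)}|<\epsilon\quad\text{and}\quad|y(x)-b_{\pi(x)}|<\epsilon\qquad\text{for all }x\in X.$$

*Proof.* Write $a_i=(a_i',a_i'')$ and $b_i=(a_i',|a_i''|v_i)$ with $v_i$ a unit vector. Choose $0<\delta<\epsilon/4$ with $k\delta^2<\epsilon/4$. For $1\le i\le k$ put
$$z_i=(a_i',a_i'',\delta v_i),\qquad \varrho_i=\sqrt{|a_i''|^2+\delta^2}.$$

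Multiply the core of length $N$ by $\sqrt{\epsilon/(4qN)}$. It remains forced, and its hidden coordinates have squared sum $\epsilon/2$. The constant in (3) becomes some $\gamma\ge\epsilon\sqrt N/(3q)$.

Apply Lemma 2.5 to the $z_i$. By (3), the image $\zeta_i=(a_i',\varrho_iv)$ contributes a constant plus
$$\gamma\,\delta\,\varrho_i\,|v-v_i|^2/|z_i|^2$$
to the first sum in $F_\eta$. The second sum is bounded independently of $N$. So for large $N$, every $\zeta\in\mathcal Z$ satisfies $|\zeta_i-b_i|<\epsilon/2$ for all $i$.

Choose $w$ small with every $w_j/w$ an integer. Multiply all points by $\sqrt w$ and divide all weights by $w$, which only rescales the minimizers. The $z_i$ now have weight one. The core and its admissible images are as close to $0$ as we wish, and the weighted squared sum of its hidden coordinates is still $\epsilon/2$.

Add anchors with $\alpha<\epsilon/4$ and let $W\to\infty$ in Lemma 2.4. The mMDS embeddings then approach anchored minimizers. The anchors lie in $\mathbb R^m$, so $\Lambda\le\epsilon/2+k\delta^2<\epsilon$. Set $\pi(z_i)=i$ and $\pi=0$ elsewhere, and separate repeated points by Lemma 2.3. ∎

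**Corollary 2.8.** *Let $a_0,\dots,a_k$ and $b_0,\dots,b_k$ be points of $\mathbb R^m$. The conclusion of Theorem 2.7, with $X$ in a Euclidean space of any dimension, holds for every $\epsilon>0$ if and only if there is an index $o$ with*
$$|a_i-a_o|=|b_i-b_o|\quad\text{for all }i.$$

*Proof.* If $o$ exists, translate both lists and apply Theorem 2.7 with $q=m$. Conversely, Proposition 2.2 gives for each $\epsilon$ an index $o$ for which these equalities hold up to $2\sqrt\epsilon+4\epsilon$. Some index occurs for arbitrarily small $\epsilon$. ∎

**Corollary 2.9.** *For $m=2$ and every $\epsilon>0$ there is a finite $X\subset\mathbb R^3$ with $\lambda_3<\epsilon$, within Hausdorff distance $\epsilon$ of a unit circle, whose mMDS embeddings all lie within Hausdorff distance $\epsilon$ of a unit semicircle. The same holds with the circle and semicircle exchanged. In both cases $d_N\ge\sqrt3/4-O(\epsilon)$ in degree $1$.*

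*Proof.* Take $q=1$. Let the $a_i$ be a fine sample, containing $0$, of the unit circle centered at $(1,0)$. Let $b_i$ be the image of $a_i$ under $(u,v)\mapsto(u,|v|)$. Theorem 2.7 applies to these lists in either order.

Both curves have diameter $2$. The degree $1$ diagram of the circle is a single bar from $0$ to $\sqrt3$ [1]. The Vietoris–Rips complexes of finite subsets of the semicircle are clique complexes of interval graphs, so they have no homology in degree $1$. Stability gives the bound. ∎

## 3 Applications in Dimension Reduction

We now study the dependence on $n$, first when many eigenvalues are discarded and then when only one is.

### 3.1 High-Dimensional Noise

**Theorem 3.1.** *For every $m\ge2$ there is $c>0$ with the following property. For all large $n$ there is an $n$-point Euclidean set $X$ of diameter $1$, with $\lambda_{m+1}\le1/(cn)$, whose mMDS embeddings all satisfy $d_B,d_N\ge c$ in degree $0$.*

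*Proof.* We rescale to diameter $1$ at the end. Fix a small $\ell>0$ depending on $m$, and put
$$W=\Big\lfloor\frac{n-2}{m+\ell^4}\Big\rfloor,\qquad k=n-2-mW=(1+o(1))\ell^4W,\qquad K=\ell^2W.$$
Let $\Pi$ be the projection onto $\mathbb R^{m-1}$. Let $\alpha_1,\dots,\alpha_m$ be the vertices of a regular simplex in $\mathbb R^{m-1}$, centered at $0$, with $\sum_a\alpha_a\alpha_a^T=\ell^2\Pi$.

The *body* of $X$ consists of $W$ copies of each $\alpha_a$ and orthonormal vectors $f_1,\dots,f_k$ perpendicular to $\mathbb R^m$. The last two points are
$$z_\pm=L(\cos\theta\,e_1\pm\sin\theta\,e_m),\qquad L=\sqrt k/10,\quad\theta=\ell/2.$$
The covariance form is at most $1$ on unit vectors perpendicular to $\mathbb R^m$, so $\lambda_{m+1}\le1$.

*The image of the body.* In this step constants depend only on $m$. Sending every $f_j$ to $e_m$ and fixing the other points gives stress at most $2k^2$. Three consequences follow for an mMDS embedding, after an isometry:

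- each $\alpha_a$ has its image within $O(\ell^4)$ of itself;
- the images of the $f_j$ have squared norms summing to $O(k)$;
- the images $y_\pm$ of $z_\pm$ have norm $L+O(\ell^2\sqrt k)$.

If we move the image $y$ of one $f_j$ to $e_m$, the pairs containing it have stress $O(k)$. By minimality they had stress $O(k)$ already. So the error of $f_j$ against each $\alpha_a$ is $O(\sqrt{k/W})=O(\ell^2)$, which gives
$$|y|^2-2\langle y,\alpha_a\rangle=1+O(\ell^2)\quad\text{for every }a.$$
Averaging over $a$ gives $|y|^2=1+O(\ell^2)$. It follows that $\Pi y=O(\ell)$, and so $y=\pm e_m+O(\ell)$.

Let $\bar y=O(\ell^4)$ be the mean image of the body. With sums taken over the body,
$$\Sigma:=\sum_j(y_j-\bar y)(y_j-\bar y)^T=K\Pi+k\,e_me_m^T+O(\ell k),$$
$$g:=\sum_j\langle\hat z_+,x_j\rangle(y_j-\bar y)=K\cos\theta\,e_1+O(\ell k).$$

Let $v_0$ minimize
$$Q(v)=\sum_j\big(\langle\hat z_+,x_j\rangle-\langle v,y_j-\bar y\rangle\big)^2$$
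on the unit sphere. Then $(\Sigma+\nu I)v_0=g$ for some $\nu$, and for unit $v$,
$$Q(v)-Q(v_0)=(v-v_0)^T(\Sigma+\nu I)(v-v_0).$$
Minimality makes $\Sigma+\nu I$ positive semidefinite, so $|g|\le\lambda_{\max}(\Sigma)+\nu$. Hence for small $\ell$,
$$\lambda_{\min}(\Sigma)+\nu\ \ge\ k-K(1-\cos\theta)-O(\ell k)\ \ge\ k/2.$$
We conclude that $Q(v)\ge Q(v_0)+\frac k2|v-v_0|^2$.

*The images of $z_\pm$.* Constants may now depend on $\ell$. The points $z_+$ and $z_-$ have the same distances to the body. Placing either one at $y$ therefore incurs the same stress $\phi(y)$ against the body.

For $y=\bar y+rv$ with $|v|=1$ and $r\ge L/2$, expand each distance to first order, with error $O(1/L)$. Since $\sum_j\langle\hat z_+,x_j\rangle=0$, we get
$$\sqrt{\phi(y)}=\sqrt{(n-2)(L-r)^2+Q(v)}+O(1).$$
Write $y_\pm=\bar y+r_\pm v_\pm$, and compare with moving both images to $\bar y+Lv_0$. As $Q=O(k)$, minimality gives
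$$(n-2)(L-r_\pm)^2+\tfrac k2|v_\pm-v_0|^2\le4L^2\theta^2+O(\sqrt k).$$
Thus $r_\pm=L+O(1)$, and $|y_+-y_-|\le0.6\,\theta L$ for large $n$.

The body and its image have bounded diameter. Up to $O(1)$, the finite degree $0$ bars of $X$ have lengths $L$ and $2L\sin\theta$, and those of $Y$ have lengths $L$ and at most $0.6\,\theta L$. Both diameters are $L+O(1)$. So $d_B\ge\theta L/2$ and $d_N\ge\theta/2$, with room to spare. Separate the repeated points and rescale. ∎

### 3.2 One Discarded Dimension

When $q=1$, the weights of the core can be taken to form a geometric progression.

**Theorem 3.2.** *For every $m\ge1$ and all large $n$ there is an $n$-point set $X\subset\mathbb R^{m+1}$ of diameter $1$, with $\Lambda\le C_m(\log n)^{-1/3}$, whose mMDS embeddings all satisfy $d_B,d_N\ge\frac12-o(1)$ in degree $0$.*

*Proof.* Take the core of length $N$ with $q=1$. For $t\le2N$ put
$$x_t=10^{t-3N}\xi_t,\qquad w_t=100^{3N-t}.$$
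Append the two points $z_\pm=(0,L,\pm\sqrt N)$, each of weight one, with $L=\frac12N^{2/3}$. For large $N$ the points are listed by nondecreasing norm, and $|z_\pm|\le N^{2/3}$.

Admissible images are $y_i=\tau_i|x_i|e_m$ with $\tau_i=\pm1$. The anchored stress is a constant minus $2\sum_iw_i\tau_iH_i(\tau)$, where
$$H_i(\tau)=\sum_{j<i}J_{ij}\tau_j,\qquad J_{ij}=w_j|x_j|\big(|x_i|-|x_i-x_j|\big).$$
Put $\mu_j=w_j|x_j|^2$, so that $|J_{ij}|\le\mu_j$.

We will use the following estimate, in which $x_j^\perp$ is the component of $x_j$ perpendicular to $x_i$:
$$\Big|\,|x_i|-|x_i-x_j|-\langle\hat x_i,x_j\rangle\Big|\le\frac{|x_j^\perp|^2}{|x_i|}\qquad\text{if }|x_j|\le|x_i|/2.\tag{4}$$
It follows from $0\le\sqrt{A^2+B^2}-A\le B^2/(2A)$ for $A>0$.

Let $\tau_i^*$ be the sign of the hidden coordinate of $x_i$. For $2\le i\le2N$, equations (2) and (4) give
$$\tau_i^*H_i(\tau^*)\ge G_i-\mu_i\sum_{j<i}10^{j-i}\ge\tfrac29\mu_i,$$
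while $\sum_{l>i}w_l\le w_i/50$. By (3) and (4), $\tau_i^*H_i(\tau^*)$ is at least $\frac43N^{4/3}-o(1)$ for $z_+$. For $z_-$, which also interacts with $z_+$, it is at least $\frac13N^{4/3}-o(1)$. So in every case
$$w_i\tau_i^*H_i(\tau^*)-\mu_i\sum_{l>i}w_l\ge\tfrac15\qquad(i\ge2).\tag{5}$$

Suppose $\tau_1=\tau_1^*$, and let $D=\{i:\tau_i\ne\tau_i^*\}$. Then
$$\sum_iw_i\tau_iH_i(\tau)\le\sum_iw_i\tau_i^*H_i(\tau^*)-2\sum_{i\in D}\Big(w_i\tau_i^*H_i(\tau^*)-\mu_i\sum_{l>i}w_l\Big).$$
By (5), the anchored minimizers are $\pm\tau^*$, and every other choice costs at least $4/5$ more.

Both $n_0$ and $\sigma^*$ are $e^{O(N)}$. Lemma 2.4 with $\alpha=1$ therefore gives a multiplicity $W=e^{O(N)}$ for which every mMDS embedding is within distance $1$ of the configuration $\tau^*$, up to isometry. Given $n$, take $N=\lfloor c_m\log n\rfloor$ with $c_m$ small, and use all remaining points as copies of anchors.

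We have $\Lambda\le4N$. Up to Hausdorff distance $O(\sqrt N)=o(L)$, the input is $\{0,Le_m\}$ and the output is $\{0,\pm Le_m\}$. These two sets have $d_B=L/2$ and $d_N=1/2$ in degree $0$. Separate the repeated points and rescale, noting that $N/L^2=4N^{-1/3}$. ∎

### 3.3 Unidimensional Scaling

Theorem 3.2 gives $d_B\ge c(\log n)^{1/6}\sqrt\Lambda$. We now match this bound for $m=1$.

**Theorem 3.3.** *There is an absolute constant $C$ such that every mMDS embedding $Y\subset\mathbb R$ of $n\ge2$ Euclidean points satisfies*
$$\operatorname{dis}(X,Y)\le C(\log n)^{1/6}\sqrt\Lambda.$$
*In every degree, the same bound holds for $d_B$, and twice this bound divided by $\operatorname{diam}X$ holds for $d_N$.*

The proof gives each point a sign that records whether it has been reflected through a base point. We compare $Y$ with configurations in which outer points of one sign are reflected back. This bounds a truncated second moment $I$ by $O(\log n)$, and then bounds the distortion by $O(I^{1/6})$.

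Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants. The case $\Lambda=0$ is trivial, so we scale to $\Lambda=1$.

**Signs.** By Proposition 2.2, fewer than $n/4$ indices have $\Gamma_o>16$. We can therefore choose $o$ with $\Gamma_o\le16$ such that each closed side of $y_o$ contains at least $n/4$ of the images. Translate $x_o$ and $y_o$ to $0$, and call the translated images $y_j^0$. Write $x_j=(p_j,h_j)$, where $p_j$ is the coordinate along the first principal direction. Put
$$r_j=\max(|x_j|,|y_j^0|),\qquad b_j=|h_j|+\big||x_j|-|y_j^0|\big|.$$
Choose $\epsilon_j,s_j\in\{\pm1\}$ so that $p_j$ has sign $\epsilon_j$ and $y_j^0$ has sign $s_j\epsilon_j$. We call $s_j$ the *sign* of $j$. Then
$$\sum_jb_j^2\le32,\qquad|p_j-\epsilon_jr_j|\le b_j,\qquad|y_j^0-s_j\epsilon_jr_j|\le b_j.\tag{6}$$
The absolute error of a pair is $O(b_i+b_j)$ if $s_i=s_j$, and is $2\min(r_i,r_j)+O(b_i+b_j)$ otherwise. Since $\sigma(Y)\le n$,
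$$\sum_{s_i\ne s_j}\min(r_i,r_j)^2\lesssim n.\tag{7}$$

Let $T$ be the maximum of $\min(r_i,r_j)$ over pairs of opposite sign, or $0$ if there are none. The distortion is at most $2T+O(1)$. We may assume $T\ge T_*$ for a large absolute constant $T_*$. Put
$$t_j=\min(r_j,T),\qquad I=\sum_jt_j^2,\qquad m_{ij}=\min(t_i,t_j)^2.$$
Both signs occur among the points with $r_j\ge T$, so (7) gives $T^2\le I\lesssim n$.

**Shells.** Let $T_l=2^{-l}T$. Define
$$S_0=\{j:r_j\ge T\},\qquad S_l=\{j:T_l\le r_j<2T_l\}\quad(l\ge1).$$
Write $l(j)$ for the shell of $j$, $S_{\le k}$ for $S_0\cup\dots\cup S_k$, and $S_{>k}$ for its complement. For large $T_*$ we have $|S_0|\le n/8$.

Let $y_j=y_j^0-c$, with $c$ chosen so that $\sum_{j\notin S_0}y_j=0$. Then
$$|c|\le\rho:=\sqrt{2I/n}\lesssim1,\qquad\sum_{j\notin S_0}y_j^2\le I.$$

Fix $0<\theta\le1/100$ and an integer $\kappa\ge0$ such that either $\kappa=0$ or $\rho\le\theta T_\kappa$. Put $\theta_l=\theta$ for $l\ge1$. Put $\theta_0=C_0/T\le1/100$, where $C_0\ge\max(\sqrt{32},\rho)$ is an absolute constant. Thus $\rho\le\theta_lT_l$ for all $l\le\kappa$.

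For $l\le\kappa$, call $j\in S_l$ *good* if $b_j\le\theta_lT_l$, and *bad* otherwise. Every point of $S_0$ is good. The table collects the remaining notation.

| Symbol | Meaning |
|---|---|
| $A_k^s$ | the good points of sign $s$ in $S_{\le k}$ (never empty) |
| $I_l$ | $T_l^2$ times the number of points in $S_l$ |
| $D_l$ | $T_l^2$ times the number of bad points in $S_l$, or $0$ if $l>\kappa$ |
| $B_l$ | $T_l\sum_{j\in S_l}b_j$ |
| $M_l$ | $\sum_{j\in S_{>l}}y_jp_j$ |
| $\tilde I_l,\tilde D_l,\tilde B_l$ | smoothed sequences, e.g. $\tilde I_l=\sum_{l'\ge0}2^{-\lvert l-l'\rvert}I_{l'}$ |

The errors arising in shell $l$ will be bounded by
$$E_l=1+\theta_l(\sqrt I+\tilde I_l)+\theta_l^2\big(|M_l|+\rho I/T_l\big)+\tilde B_l+\tilde D_l.$$

**Lemma 3.4.** *For $k\le\kappa$, $s=\pm1$ and $A=A_k^s$,*
$$\frac1{|A|}\sum_{i\in A}\sum_{j\in A_k^{-s}}m_{ij}\le sM_k+\frac C{|A|}\sum_{i\in A}\sum_{l=l(i)}^kE_l.$$
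*In particular, $I_0+|M_0|\lesssim E_0$.*

*Proof.* Negating $y_i$ for all $i\in A$ changes the stress by $4\sum_{i\in A,\,j\notin A}U_{ij}$, where
$$U_{ij}=\tfrac12\big(|y_i+y_j|-|y_i-y_j|\big)\big(\max(|y_i|,|y_j|)-|x_i-x_j|\big).$$
This change is nonnegative. Estimating the two factors by (6) gives
$$U_{ij}=s_is_j\min(r_i,r_j)^2+O\big((\min(r_i,r_j)+\rho)(b_i+b_j+\rho)\big).\tag{8}$$

Fix $i\in A\cap S_l$, and split its sum as
$$\sum_{j\notin A}U_{ij}=\sum_{j\in S_{>l+3}}U_{ij}\;-\sum_{j\in A\cap S_{>l+3}}U_{ij}\;+\sum_{j\in S_{\le l+3}\setminus A}U_{ij}.\tag{9}$$

In the first sum $r_j<T_l/8$, so $U_{ij}=s\epsilon_iy_j(|y_i|-|x_i-x_j|)$. Since $i$ is good,
$$\hat x_i=\big(\epsilon_i+O(\theta_l^2),\,O(\theta_l)\big),\qquad\big||y_i|-|x_i|\big|\le2\theta_lT_l.$$
By (4),
$$|y_i|-|x_i-x_j|=(|y_i|-|x_i|)+\langle\hat x_i,x_j\rangle+O\big((|h_j|^2+\theta_l^2r_j^2)/T_l\big).$$
We multiply by $s\epsilon_iy_j$ and sum the three terms separately.

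- By centering, $\big|\sum_{S_{>l+3}}y_j\big|\lesssim\sum_{1\le l'\le l+3}|S_{l'}|T_{l'}$. So the first term contributes $O(\theta_l\tilde I_l)$.
- The second contributes $sM_{l+3}+O(\theta_l^2|M_{l+3}|+\theta_l\sqrt I)$, by Cauchy–Schwarz. Here $|M_{l+3}|\lesssim|M_l|+\tilde I_l$.
- The third contributes $O(1+\theta_l^2\tilde I_l+\theta_l^2\rho I/T_l)$, since $|y_j|\le r_j+\rho\le T_l$.

So the first sum in (9) is $sM_{l+3}+O(E_l)$.

In the other two sums $\min(r_i,r_j)^2=m_{ij}$, and we use (8) to replace $U_{ij}$ by $ss_jm_{ij}$. In the third sum this costs $O(\theta_l\tilde I_l+\tilde B_l)$. In the second sum we charge the cost of each pair to $j$. After summing over $i$, each $j\in A$ is charged $O(\theta\tilde I_{l(j)}+\tilde B_{l(j)})=O(E_{l(j)})$.

For $j\notin S_0$, (6) also gives
$$y_jp_j=s_jt_j^2+O\big(t_j(b_j+\rho)\big).\tag{10}$$
Use (10) to pass from $M_{l+3}$ to $M_l$ and then to $M_k$. Apart from the charges just described, (9) becomes
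$$sM_k+\sum_{j\in S_{\le k}\setminus A}ss_jm_{ij}+O\Big(\sum_{l'=l}^kE_{l'}\Big).$$
Bad points contribute $O(\sum_{l'=l}^k\tilde D_{l'})$ to the middle sum, and its other terms come from $A_k^{-s}$. Summing over $i\in A$ proves the inequality. The last assertion follows by taking $k=0$ with both signs. ∎

**Lemma 3.5.** *Let $F_\kappa=\sum_{l\le\kappa}I_l+\max_{l\le\kappa}|M_l|$. Then*
$$F_\kappa\lesssim\kappa+(1+\kappa\theta)\sqrt I+\theta^{-2}+(\theta+\theta_0+\kappa\theta^2)F_\kappa+\theta\tilde I_\kappa+\Big(\theta_02^{-\kappa}+(\theta^2+\theta_0^2)\frac\rho{T_\kappa}\Big)I.$$

*Proof.* We first show that $F_\kappa\lesssim\sum_{l\le\kappa}E_l$.

Put $k_0=\kappa$. Given $k_a\ge0$, let $k_{a+1}$ be the largest $k\in[0,k_a)$ such that $|A_k^s|\le\frac12|A_{k_a}^s|$ for both signs $s$. If there is none, put $k_{a+1}=-1$ and stop. *Block* $a$ consists of the shells $k_{a+1}<l\le k_a$. Define
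$$\beta_a=\sum_{a'\ge a}2^{a-a'}\sum_{l\in\text{block }a'}E_l,\qquad\text{so that}\quad\sum_a\beta_a\le2\sum_{l\le\kappa}E_l.$$
Because the counts halve, the error term in Lemma 3.4 at $k=k_a$ is $O(\beta_a)$. Using both signs gives $|M_{k_a}|\lesssim\beta_a$.

By the choice of $k_{a+1}$, there is a sign $s$ for which at least half of $A_{k_a}^s$ lies in $S_{\le k_{a+1}+1}$. For such $i$ and any $j$ in block $a$ we have $m_{ij}\ge t_j^2/4$. Lemma 3.4 therefore bounds $\sum t_j^2$ over the good points of sign $-s$ in the block by $O(\beta_a)$.

To treat the other sign, put $k'=\max(k_{a+1},0)$. We have $|M_{k'}|\lesssim\beta_a$, using $\beta_{a+1}\le2\beta_a$ or, for the last block, $|M_0|\lesssim E_0$. By (10), the difference $M_{k'}-M_{k_a}$ equals $\sum s_jt_j^2$ over the good points in shells $k'<l\le k_a$, up to $O(\beta_a)$. So the good points of sign $s$ in these shells also contribute $O(\beta_a)$.

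Shell $0$ is covered by $I_0\lesssim E_0$, and the bad points by $D_l\le E_l$. Hence $\sum_{l\le\kappa}I_l\lesssim\sum_{l\le\kappa}E_l$. Since $|M_l|\lesssim|M_0|+\sum_{l'\le l}I_{l'}$, the claim follows.

It remains to add up the $E_l$. By (6), $\sum_l\tilde B_l\lesssim\sum_jt_jb_j\lesssim\sqrt I$ and $\sum_l\tilde D_l\lesssim\theta^{-2}$. We also have
$$\sum_{l\le\kappa}\tilde I_l\lesssim F_\kappa+\tilde I_\kappa,\qquad\tilde I_0\le F_\kappa+2^{-\kappa}I,\qquad\sum_{l\le\kappa}T_l^{-1}\le2T_\kappa^{-1}.$$
Substituting these bounds gives the lemma. ∎

*Proof of Theorem 3.3.* **Step 1: $I\lesssim\log n$.** Let $\delta$ be a small absolute constant and take $T_*\ge\delta^{-3}$. Suppose for a contradiction that $I\ge\delta^{-4}\log n$.

Put $\theta=1/(\delta\sqrt I)$. Let $\kappa$ be the largest integer with $\rho\le\theta T_\kappa$, or $0$ if there is no such nonnegative integer. Then $2^\kappa\le\sqrt n$. Inserting the trivial bounds $F_\kappa,\tilde I_\kappa\lesssim I$ on the right side of Lemma 3.5 gives
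$$F_\kappa\lesssim\delta^2I.$$

Every $j\in S_{>\kappa}$ has $r_j<2\rho/\theta\lesssim\delta I/\sqrt n$. Let $I^\pm$ be the sum of $r_j^2$ over the points of sign $\pm1$ in $S_{>\kappa}$. By (7),
$$I^+I^-\lesssim\frac{\delta^2I^2}{n}\sum_{s_i\ne s_j}\min(r_i,r_j)^2\lesssim\delta^2I^2.$$
So for some $s$, the points of sign $-s$ outside $S_0$ have $\sum r_j^2\lesssim\delta I$. By (6), it follows that $\sum_{j\notin S_0}(sp_j-y_j^0)^2\lesssim1+\delta I$. Therefore
$$V:=\sum_{j\notin S_0}y_j^2=\sum_{j\notin S_0}y_jy_j^0\le|M_0|+O\big(\sqrt{I(1+\delta I)}\big)\lesssim\sqrt\delta\,I.$$

On the other hand, at least $n/8$ of the $y_j^0$ with $j\notin S_0$ lie on each closed side of $0$. Thus $V\ge nc^2/8$, and so $\sum_{j\notin S_0}(y_j^0)^2\le9V$. This gives
$$I\le I_0+18V+64\lesssim\sqrt\delta\,I,$$
which is impossible for small $\delta$.

**Step 2: $\tilde I_0+|M_0|\lesssim\sqrt I$.** For bounded $n$ the theorem follows from $\sigma(Y)\le n$. By Step 1 we may therefore assume $\rho\le I^{-4}$.

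Put $\theta=I^{-1/4}$ and $u=\lceil\log_2I\rceil$. Both $\kappa=u$ and $\kappa=2u$ satisfy $\rho\le\theta T_\kappa$. For large $T_*$ the term containing $F_\kappa$ on the right of Lemma 3.5 can be absorbed, leaving
$$F_\kappa\lesssim\sqrt I+I^{-1/4}\tilde I_\kappa.$$
Taking $\kappa=2u$ gives $F_{2u}\lesssim I^{3/4}$, and hence $\tilde I_u\le F_{2u}+1\lesssim I^{3/4}$. Taking $\kappa=u$ now gives $F_u\lesssim\sqrt I$. Since $\tilde I_0\le F_u+1$, this proves the step.

**Step 3.** Take $\kappa=0$, so that there are no bad points. By Cauchy–Schwarz, $\tilde B_0\lesssim\tilde I_0^{1/2}\lesssim I^{1/4}$. Lemma 3.4 and Step 2 give
$$T^2\le I_0\lesssim E_0\lesssim\frac{\sqrt I}T+I^{1/4}.$$
Hence $T\lesssim I^{1/6}\lesssim(\log n)^{1/6}$. The bounds on $d_B$ and $d_N$ follow from stability. ∎

## 4 Discussion

The two descriptions of mMDS in [12] have different guarantees. For the principal component projection, the eigenvalue bound holds and improves to $\sqrt{2\lambda_{m+1}}$. For stress minimization, any bound that vanishes with the discarded eigenvalues must involve further information, such as the number of points. When only those eigenvalues are known to be small, it is the projection that is certified to preserve persistence.

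Our examples are worst-case constructions with very uneven densities, and we make no claim about typical samples. The results concern global minimizers of the unweighted stress. They do not address weighted variants, or the local minima found by iterative solvers.

For $m=1$, the worst-case ratio $d_B/\sqrt\Lambda$ is $\Theta((\log n)^{1/6})$. For $m\ge2$, Theorem 3.2 and Proposition 2.2 only place it between orders $(\log n)^{1/6}$ and $\sqrt n$. The proof of Theorem 3.3 uses the fact that a point on the line has just two positions at a given distance from the base point. Is the ratio still polylogarithmic in the plane?
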